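# The embedding strengths of large perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unequal the embedding strengths in a Hebb rule must be if a perceptron with $N$ binary inputs and no threshold is to make no errors. When the training set contains all $2^N$ inputs, the hardest linearly separable task requires a ratio $(1+o(1))\sqrt{N/\ln N}$ between the largest and the smallest strength. For $\alpha N$ independent unbiased binary patterns we prove an exact variational formula for the storage capacity, as $N\to\infty$, with strengths in $[1,K]$ and stability $\kappa\ge0$. At $\kappa=0$ the capacity reaches Gardner's value 2 at a finite $K$, numerically about 11.8. At general $\kappa\geq 0$, a finite ratio attains Gardner's capacity if and only if $\kappa$ lies below an explicit critical value, approximately 0.322.

## 1. Introduction

Started from zero, the perceptron learning rule [1] produces a weighted Hebb rule: every training vector, multiplied by its desired output, enters the connections with a non-negative embedding strength. Wiegerinck and Coolen [2] studied such connections in two settings. On the full set of binary inputs they found equal strengths to leading order in $N$, for tasks without dominant components. For an extensive set of patterns with vanishing training noise they found the maximally stable connections, in which some patterns have strength zero. They also pointed out that their fixed-point equation leaves the presentation probabilities of the inputs free. This suggests a question: *how far from uniform must these probabilities be for the Hebb rule itself to be exact?*

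The two extremes are well understood. With equal strengths on the full input set, the Hebb connections are the Chow parameters of the task. These determine the task [3] and allow it to be reconstructed approximately [4], but in general they do not perform it. With equal strengths on random patterns, only of order $N/\ln N$ patterns are stored without error [5]. With unrestricted strengths one stores $2N$ patterns [6], and the capacity at every stability $\kappa\geq0$ is known [7, 8]. The maximally stable solution then has a positive fraction of zero strengths [9]; for Gaussian patterns all its strengths are positive only when the number of patterns is at most of order $N/\ln N$ [10]. Strengths fixed in advance have been used to model forgetting [11], and soft-margin machines bound the strengths from above [12]. We know of no result on what can be achieved when their *ratio* is bounded.

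We answer the question in both settings of [2], for a perceptron without threshold. On the full input set the worst-case ratio is asymptotic to $\sqrt{N/\ln N}$ (theorem 1). This is small, given that integer connections may have to be superexponentially large [13]. For independent unbiased patterns we find the capacity for every ratio $K>1$ and every $\kappa\ge0$ (theorem 2), and we show exactly when a bounded ratio costs no capacity (theorem 3).

## 2. The weighted Hebb rule

Let $T$ be a task on $\Omega\subseteq\{-1,1\}^N$, and let $\langle\cdots\rangle$ denote the uniform average over $\Omega$. Strengths $w:\Omega\to[1,K]$ define the connections

$$J(w)=\langle w(s)\,T(s)\,s\rangle. \tag{1}$$

Up to normalization, this is the Hebb rule for presentation probabilities that differ by at most a factor $K$. A vector $J$ *performs* $T$ if $T(s)J\cdot s>0$ on $\Omega$. Its stability is $\min_s T(s)J\cdot s/|J|$. We write $x_\pm=\max(\pm x,0)$.

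**Lemma 1.** *Suppose that $B$ performs $T$ and that no $J(w)$ with $1\le w\le K$ is a positive multiple of $B$. Then there is a vector $v\perp B$ such that $y=v\cdot s$ satisfies*

$$\langle (Ty)_+\rangle>K\langle (Ty)_-\rangle. \tag{2}$$

*Proof.* Since $B\cdot J(w)>0$ for every $w$, the projection onto $B^\perp$ of the compact convex set $\{J(w)\}$ misses the origin. Hence some $v\perp B$ has $v\cdot J(w)>0$ for all $w$. Take $w=1$ where $Ty\ge0$ and $w=K$ elsewhere. ∎

## 3. The complete training set

In this section $\Omega=\{-1,1\}^N$. Let $K(T)$ be the infimum of the ratios $K$ for which some $J(w)$ performs $T$.

**Theorem 1.** *As $N\to\infty$, the maximum of $K(T)$ over all tasks performed by some vector $B$ is*

$$\max_T K(T)=(1+o(1))\sqrt{N/\ln N}.$$

*The upper bound remains true if $J(w)$ is required to be maximally stable.*

### 3.1. The upper bound

Put $\ell=\sqrt{(\ln N)/N}$, fix $\epsilon>0$, and let $K=(1+\epsilon)/\ell$. Suppose that for infinitely many $N$ there is a task whose maximally stable vector $B$ is not a positive multiple of any $J(w)$. Take $v$ from lemma 1, normalize $|B|=|v|=1$, and write $x=B\cdot s$ and $y=v\cdot s$. By (2), $L=\langle(Ty)_-\rangle<\ell$.

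We first show that both vectors are concentrated on two inputs. Put $a_i=B_iv_i$. The quadratic polynomial $xy$ has mean zero and variance

$$\sigma^2=1-2\sum_i a_i^2 .$$

By (A1), $xy\le-\sigma/36$ with probability at least $1/1296$. Also $|x|>72$ with probability at most $1/5184$. Since $Ty=xy/|x|$, it follows that $\sigma=O(L)=O(\ell)$.

We have $\sum a_i=0$ and $\sum|a_i|\le1$, so the positive and the negative $a_i$ each have total modulus at most $\frac12$. Relabel so that $a_1$ is the largest and $a_2$ the smallest. Then

$$1-\sigma^2=2\sum_i a_i^2\le a_1-a_2 .$$

The right-hand side is the inner product of the unit vector $v\perp B$ with $(B_1,-B_2,0,\dots,0)$. Its square is therefore at most $B_1^2+B_2^2-(B_1^2-B_2^2)^2$. With $r=(0,0,B_3,\dots,B_N)$ this gives

$$|r|^2+(B_1^2-B_2^2)^2\le2\sigma^2 .$$

By symmetry the same bound holds for $v$ and $\rho=(0,0,v_3,\dots,v_N)$.

Change the signs of inputs so that all $B_i\ge0$. Then $v_1>0>v_2$ for large $N$. Rescale $B$ and $v$ so that $B_1+B_2=v_1-v_2=1$, which preserves (2), and put

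$$\delta=B_1-B_2,\qquad \delta'=v_1+v_2 .$$

All of $\delta,\delta',|r|,|\rho|$ are $O(\ell)$. Orthogonality gives $\delta'=-\delta-2r\cdot\rho=-\delta+O(\ell^2)$.

Next we evaluate (2). Since $Ty$ is even in $s$, we may set $s_1=1$. Then

$$(x,y)=\begin{cases}(1+r\cdot s,\ \delta'+\rho\cdot s)& s_2=1\\ (\delta+r\cdot s,\ 1+\rho\cdot s)& s_2=-1.\end{cases}$$

The fourth moments show that $|r\cdot s|,|\rho\cdot s|\le\frac12$ outside an event of probability $O(\ell^4)$. That event contributes $O(\ell^2)$ to $\langle|y|\rangle$. Using Jensen's inequality in the case $s_2=1$, we find

$$2\langle(Ty)_+\rangle\le1+O(\ell),\qquad 2\langle(Ty)_-\rangle\ge\delta_++\tfrac12\mathbb P(r\cdot s>\delta)-O(\ell^2).$$

Thus (2) implies

$$\delta\le\frac{\ell}{1+\epsilon}+O(\ell^2),\qquad \mathbb P(r\cdot s>\delta)=O(\ell). \tag{3}$$

We now use maximal stability. Let $\gamma=\min_s|B\cdot s|$. The inputs with $s_1=-s_2$ show that $\gamma^2\le\delta^2+|r|^2$, so $\gamma=O(\ell)$. Suppose that $\sum r_i<1-\gamma$. Then $s_1B\cdot s>\gamma$ whenever $s_1=s_2$. Lowering $B_1$ and $B_2$ by the same small amount would keep $T(s)B\cdot s\ge\gamma$ everywhere and shorten $B$, which is impossible. Hence $\sum r_i\ge1-O(\ell)$.

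Finally, let $m=\ell/(1+\epsilon/2)$, so that $m\sum r_i>\delta$ for large $N$. Let $\mathbb P_m$ make $s_3,\dots,s_N$ independent with mean $m$. By (A1), $\mathbb P_m(r\cdot s>\delta)\ge1/48$. Under $\mathbb P_m$ the log-likelihood ratio $\sum_{i>2}\ln(1+ms_i)$ has mean $(\frac12+o(1))Nm^2$ and variance $O(Nm^2)$, and $Nm^2\to\infty$. Chebyshev's inequality therefore gives

$$\mathbb P(r\cdot s>\delta)\ge e^{-(1/2+o(1))Nm^2}=N^{-1/[2(1+\epsilon/2)^2]-o(1)} .$$

This is much larger than $\ell$, contradicting (3).

### 3.2. The hardest tasks

Let $n=N-2$ and $S=\sum_{i>2}s_i$. Let $d$ be the least integer with $d\ge\sqrt{n\ln n}$ and $d\equiv n-1\pmod 2$. Consider

$$T(s)=\operatorname{sgn}\Big[\tfrac12(n-1+d)s_1+\tfrac12(n-1-d)s_2+S\Big].$$

The argument is always odd, so there are no ties. Suppose that $J(w)$ performs $T$. After averaging $w$ over permutations of the last $n$ inputs, we may assume that $J(w)=(J_1,J_2,c,\dots,c)$.

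The inputs with $(s_1,s_2,S)=(1,1,2-n)$, $(1,1,-n)$ and $(1,-1,-d-1)$ give

$$(n-2)c<J_1+J_2<nc,\qquad J_1-J_2<(d+1)c .$$

On the other hand, (1) gives

$$J_1+J_2\le K,\qquad J_1-J_2\ge1-q-Kq,$$

where $q=\mathbb P(S<-d)\le e^{-d^2/2n}\le n^{-1/2}$. Therefore

$$K>\frac{1-q}{q+(d+1)/(n-2)}=(1+o(1))\sqrt{N/\ln N}.$$

This completes the proof of theorem 1. ∎

## 4. Random patterns

In this section there are $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, and the vectors $\zeta^\mu=T(\xi^\mu)\xi^\mu$ are independent and uniform on $\{-1,1\}^N$. Let $Z$ be the $p\times N$ matrix with rows $\zeta^\mu$. We normalize (1) as $J(w)=Z^{\mathsf T}w/(\alpha N)$. The patterns are *$(K,\kappa)$-storable* if some $w\in[1,K]^p$ satisfies

$$\zeta^\mu\cdot J(w)>\kappa|J(w)|\qquad\text{for all }\mu. \tag{4}$$

The matrix $Z$ acts twice in (4), once from each side. For this reason we do not see how to apply Gordon's comparison method, which gives the ordinary capacity [14] and controls games with independent Gaussian payoffs [15]. Instead we replace $Z$ by an operator on a Hilbert space, solve the problem for that operator, and return to finite $N$ by convex duality.

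### 4.1. The capacity

For random variables we write

$$\langle f,h\rangle=\mathbb E fh,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\wedge h\|=\big(\|f\|^2\|h\|^2-\langle f,h\rangle^2\big)^{1/2}.$$

Let $g,g'$ be independent standard normal variables. A pair $(j,w)$ of square-integrable functions of $(g,g')$ is *admissible* if

$$j\ge\kappa+g,\qquad 1\le w\le K,\qquad \|j\wedge w\|\le\langle w,g'\rangle. \tag{5}$$

Define

$$\frac1{\alpha_c(K,\kappa)}=\min\{\|j\|^2:(j,w)\text{ admissible}\}. \tag{6}$$

**Theorem 2.** *Fix $K>1$, $\kappa\ge0$ and $\alpha>0$. As $N\to\infty$, the probability that the patterns are $(K,\kappa)$-storable tends to 1 if $\alpha<\alpha_c(K,\kappa)$, and to 0 if $\alpha>\alpha_c(K,\kappa)$.*

Keeping only the first constraint in (5) gives Gardner's capacity $\alpha_G(\kappa)=\|(\kappa+g)_+\|^{-2}$. Hence $\alpha_c\le\alpha_G\le2$. Admissible pairs exist: one may take

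$$w=1+(K-1)\mathbf 1_{g'>0},\qquad j=\max(Lw,\kappa+g), \tag{7}$$

with $L>0$ so large that $K\|(\kappa+g-L)_+\|\le(K-1)/\sqrt{2\pi}$.

**Lemma 2.** *The minimum in (6) is attained, and it is unchanged if $j$ and $w$ may depend on further randomness. If $\alpha<\alpha_c(K,\kappa)$, then $\alpha<\alpha_c(K',\kappa')$ for some $K'<K$ and $\kappa'>\kappa$.*

*Proof.* The quantity $\|j\wedge w\|^2$ is the determinant of the Gram matrix of $(j,w)$. Passing to a weak limit, or taking conditional expectations given $(g,g')$, can only decrease this matrix in the positive semidefinite order. Both operations preserve the pointwise constraints and the value of $\langle w,g'\rangle$. This proves the first two claims.

For the third, take a minimizer, and let $\beta w$ be the projection of $j$ onto $\mathbb Rw$. The difference $j-\beta w$ is non-zero, because $j$ is unbounded. It is orthogonal to $w\ge1$, so its negative part is non-zero. Adding a small multiple of $(j-\beta w)_-$ to $j$ strictly decreases the distance from $j$ to $\mathbb Rw$. The last inequality of (5) becomes strict, while $\|j\|^2<1/\alpha$ still holds. Now pass to $(j+t,(1-t)w+t)$ with $t>0$ small. ∎

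### 4.2. The limit operator

Let $H$ be the $L^2$ space generated by independent standard normal variables $g_1,g_2,\dots$. Choose an orthonormal basis $e_1=1,e_2,\dots$ in which $e_t$ is a bounded Lipschitz function of $g_1,\dots,g_{t-1}$. To obtain one, apply the Gram–Schmidt procedure to a dense sequence of bounded Lipschitz functions of finitely many variables, inserting new functions of $g_1$ alone to delay the others as necessary.

Let $H_0$ be the set of finite combinations of the $e_t$, and define

$$We_t=g_t,\qquad \mathcal Z=W+\tau I,\qquad \tau=\alpha^{-1/2}.$$

The isometry $W$ sends orthonormal vectors to independent standard normal variables. Since $W^*e_t=\sum_{s<t}\langle e_t,g_s\rangle e_s$, the adjoint $\mathcal Z^*$ preserves $H_0$.

On $\mathbb R^p$ we use $\langle a,b\rangle=(\alpha N)^{-1}\sum_\mu a_\mu b_\mu$, and we normalize $\|\cdot\|$ and $\|\cdot\|_1$ in the same way. Then $w\mapsto J(w)$ is the adjoint of $Z$. With probability tending to 1, both maps have norm bounded by a constant depending only on $\alpha$ [16].

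**Lemma 3.** *There are linear maps, depending on the patterns, $f\mapsto\tilde f\in\mathbb R^N$ on $H_0$ and $f\mapsto[f]\in\mathbb R^p$ on $H_0+\mathcal ZH_0$, such that*

$$Z\tilde f=[\mathcal Zf],\qquad J([f])=\widetilde{\mathcal Z^*f}\qquad(f\in H_0).$$

*For fixed $f$ in the respective domain, and continuous $\psi$ of at most quadratic growth,*

$$|\tilde f|\to\|f\|,\qquad \frac1p\sum_\mu\psi([f]_\mu)\to\mathbb E\psi(f)\qquad\text{in probability}.$$

This is a reformulation of the state evolution of approximate message passing [17, 18], and is proved in appendix B. The splitting of a random matrix into a Gaussian part and an adjoint part also underlies Yang's tensor programs [19].

The analogue of (4) in $H$ is the following statement.

**(P)** There is $w\in H$ with $1\le w\le K$ such that $J=\mathcal Z^*w$ satisfies $\mathcal ZJ\ge\kappa\|J\|$.

If (P) fails, then its dual holds.

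**(D)** There are $\lambda\ge0$ and $\eta$ in $H$, with $\|\eta\|\le1$, such that $v=\mathcal Z^*\lambda-\kappa\langle\lambda,1\rangle\eta$ satisfies $\max_{1\le w\le K}\langle\mathcal Zv,w\rangle<0$.

To see this, consider

$$F(w,\lambda)=\langle\lambda,\mathcal Z\mathcal Z^*w\rangle-\kappa\langle\lambda,1\rangle\|\mathcal Z^*w\|$$

on the weakly compact convex sets $\{1\le w\le K\}$ and $\{\lambda\ge0,\ \|\lambda\|\le1\}$. It is concave and weakly upper semicontinuous in $w$, and continuous and linear in $\lambda$. Failure of (P) means that $\max_w\min_\lambda F<0$. The minimax theorem [20] then gives $\lambda$ with $\max_wF<0$. Writing $\|\mathcal Z^*w\|=\max_{\|\eta\|\le1}\langle\eta,\mathcal Z^*w\rangle$ and applying the theorem again gives $\eta$.

### 4.3. Solution of the limit problem

**Lemma 4.** *If $\alpha\le2$ and (P) holds, then $J\neq0$ and $\alpha\le\alpha_c(K,\kappa)$. If $\alpha<\alpha_c(K,\kappa)$, then (P) holds.*

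*Proof.* For non-zero $f\in H$ let $g_f=-Wf/\|f\|$, which is standard normal. Then

$$\langle f,\mathcal Z^*f\rangle=\|f\|\big(\tau\|f\|-\langle f,g_f\rangle\big). \tag{8}$$

Suppose that (P) holds and $\alpha\le2$. Since $w\ge1$, we have $\langle w,g_w\rangle<\langle w,(g_w)_+\rangle\le\|w\|/\sqrt2$. So (8) shows that $J\ne0$.

Put $j=\tau J/\|J\|$ and $g=g_J$. The inequality in (P) reads $j\ge\kappa+g$. Let $u$ be the component of $w$ orthogonal to $J$. It is non-zero, because $w$ is bounded and non-zero while $j$ is unbounded. The variable $g'=g_u$ is independent of $g$, and

$$0=\langle J,u\rangle=\langle w,\mathcal Zu\rangle=\tau\|u\|^2-\|u\|\langle w,g'\rangle .$$

Hence $\langle w,g'\rangle=\tau\|u\|=\|j\wedge w\|$. Thus (5) holds with $\|j\|^2=1/\alpha$, and lemma 2 gives $\alpha\le\alpha_c$.

Conversely, let $\alpha<\alpha_c$, and take an admissible pair with $\|j\|<\tau$. Adding a positive multiple of $w$ to $j$ preserves (5). We may therefore arrange that $\|j\|=\tau$ and $\langle j,w\rangle>0$. Put $e=j/\tau$ and write $w=ae+u$ with $u\perp e$. Then

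$$a>0,\qquad \tau\|u\|\le\langle w,g'\rangle,\qquad \tau e\ge\kappa+g. \tag{9}$$

Suppose that (P) fails, and take $\lambda,\eta,v$ from (D). Both $v$ and $\lambda$ are non-zero. By (8), and because $\alpha<\alpha_G(\kappa)$,

$$\langle\lambda,v\rangle\ge\|\lambda\|\big(\tau\|\lambda\|-\langle\lambda,\kappa+g_\lambda\rangle\big)\ge\|\lambda\|^2\big(\tau-\alpha_G^{-1/2}\big)>0 .$$

So there are orthonormal $f_1,f_2\in H$ with

$$f_2=v/\|v\|,\qquad \lambda=\lambda_1f_1+\lambda_2f_2,\qquad \lambda_1\ge0,\quad\lambda_2>0 .$$

We are free to evaluate the admissible pair at any two independent standard normal variables. We choose

$$g=-Wf_1,\qquad g'=Wf_2 .$$

This makes $e,u,w$ elements of $H$ that satisfy (9).

Testing (D) with this $w$ gives

$$0>\langle\mathcal Zf_2,w\rangle=\langle g',w\rangle+\tau\langle f_2,u\rangle+\tau a\langle f_2,e\rangle\ge\tau a\langle f_2,e\rangle .$$

Hence $\langle f_2,e\rangle<0$, and so $\langle\lambda,e\rangle<\lambda_1$.

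Testing the last inequality of (9) with $\lambda\ge0$ gives

$$\tau\langle\lambda,e\rangle\ge\kappa\langle\lambda,1\rangle-\langle\lambda,Wf_1\rangle=\kappa\langle\lambda,1\rangle-\langle\mathcal Z^*\lambda,f_1\rangle+\tau\lambda_1 .$$

Since $v\perp f_1$, we have $\langle\mathcal Z^*\lambda,f_1\rangle=\kappa\langle\lambda,1\rangle\langle\eta,f_1\rangle\le\kappa\langle\lambda,1\rangle$. Thus $\langle\lambda,e\rangle\ge\lambda_1$, a contradiction. ∎

### 4.4. Return to finite systems

We now prove theorem 2. All estimates below hold with probability tending to 1 for fixed $\epsilon>0$, with implied constants independent of $\epsilon$ and $N$.

*Above capacity.* For any $p$ vectors in $\mathbb R^N$, at most $2\sum_{k<N}\binom{p-1}k$ of the $2^p$ choices of outputs can be performed [6]. Since the $\zeta^\mu$ are symmetric, this settles the case $\alpha>2$.

Let $\alpha_c<\alpha\le2$. By lemma 4, (P) fails, so (D) holds. It says that $\mathbb E\psi(\mathcal Zv)<0$, where $\psi(x)=Kx_+-x_-$. Choose $\lambda',\eta'\in H_0$ within $\epsilon$ of $\lambda,\eta$, with $\|\eta'\|<1$, and put $v'=\mathcal Z^*\lambda'-\kappa\langle\lambda,1\rangle\eta'$. By lemma 3, every $w\in[1,K]^p$ satisfies

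$$\langle[\mathcal Zv'],w\rangle\le\mathbb E\psi(\mathcal Zv)+O(\epsilon). \tag{10}$$

Suppose that $w$ also satisfies (4). Write $J=J(w)$ and $h=ZJ-\kappa|J|\ge0$; both have bounded norm. Lemma 3 gives $|\tilde\eta'|\le1$, $\|[\lambda']_-\|=O(\epsilon)$ and $\langle[\lambda'],1\rangle=\langle\lambda,1\rangle+O(\epsilon)$. Consequently

$$\begin{aligned}\langle[\mathcal Zv'],w\rangle&=\langle[\lambda'],ZJ\rangle-\kappa\langle\lambda,1\rangle\,\tilde\eta'\cdot J\\&\ge\langle[\lambda'],h\rangle+\kappa|J|\big(\langle[\lambda'],1\rangle-\langle\lambda,1\rangle\big)\ \ge\ -O(\epsilon).\end{aligned}$$

For small $\epsilon$ this contradicts (10).

*Below capacity.* Let $\alpha<\alpha_c$. By lemmas 2 and 4, (P) has a solution $w$ for some $K'<K$ and $\kappa'>\kappa$, with $m=\|\mathcal Z^*w\|>0$. Choose $f\in H_0$ within $\epsilon$ of $w$. Let $w^0$ be $[f]$ with its entries clipped to $[1,K']$. Lemma 3 and the bound on $Z$ give

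$$\|w^0-[f]\|=O(\epsilon),\qquad |J(w^0)|=m+O(\epsilon),\qquad \|d\|=O(\epsilon),$$

where $d=(\kappa'm-ZJ(w^0))_+$ is the vector of deficits.

The deficits are small in mean square, but we must remove every one of them. By lemma 5 in appendix A,

$$d=ZJ(w^1)+d'\qquad\text{with }\|w^1\|_\infty,\ \|d'\|_\infty=O(\epsilon).$$

The strengths $w^0+w^1$ lie in $[1-O(\epsilon),K'+O(\epsilon)]$. Their connections have norm $m+O(\epsilon)$, and *every* pattern has field at least $\kappa'm-O(\epsilon)$. For small $\epsilon$, a multiple of $w^0+w^1$ lies in $[1,K]^p$ and satisfies (4). ∎

### 4.5. Large and small ratios

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$j_0=(\kappa+g)_+,\qquad R=\|j_0\|^2=(1+\kappa^2)\Phi(\kappa)+\kappa\varphi(\kappa).$$

**Theorem 3.** *Fix $\kappa\ge0$.*

*(i) We have $\alpha_c(K,\kappa)=\alpha_G(\kappa)$ if and only if, for some $\beta,t\ge0$,*

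$$\mathbb E\operatorname{dist}^2\big(g'+\beta j_0,\ [t,Kt]\big)\le1-R. \tag{11}$$

*(ii) This holds for some finite $K$, and then for all larger $K$, if and only if*

$$(1+2\kappa^2)\Phi(\kappa)+2\kappa\varphi(\kappa)<1. \tag{12}$$

*In particular, it holds at $\kappa=0$.*

*(iii) As $K\downarrow1$,*

$$\alpha_c(K,\kappa)=\frac{1+o(1)}{4\ln[1/(K-1)]}.$$

*Proof.* (i) The minimum in (6) is attained, and $j_0$ is the unique shortest $j\ge\kappa+g$. So the capacities agree exactly when $(j_0,w)$ is admissible for some $w$. Write $\hat w=w/\|w\|$. After reflecting $g'$ if necessary, this means

$$R\le\langle\hat w,j_0\rangle^2+\langle\hat w,g'\rangle^2 .$$

Here $\langle\hat w,j_0\rangle>0$, and $\langle\hat w,g'\rangle$ cannot vanish, because $w$ is not proportional to $j_0$. By the Cauchy–Schwarz inequality and its equality case, such a $w$ exists exactly when

$$\langle\hat w,g'+\beta j_0\rangle\ge\sqrt{R(1+\beta^2)}$$

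for some $w$ and some $\beta\ge0$. Now

$$\min_{t\ge0}\|g'+\beta j_0-tw\|^2=1+\beta^2R-\langle\hat w,g'+\beta j_0\rangle_+^2 .$$

So the condition is that $\|g'+\beta j_0-tw\|^2\le1-R$ for some $\beta,t,w$. Minimizing pointwise over $w$ gives (11).

(ii) The left-hand side of (11) is at least

$$\mathbb E(g'+\beta j_0)_-^2>\tfrac12\mathbb P(j_0=0)=\tfrac12\Phi(-\kappa).$$

It comes arbitrarily close to the last value if we take $\beta$ large, then $t$ small, then $K$ large. A finite $K$ therefore exists exactly when $\frac12\Phi(-\kappa)<1-R$, which is (12).

(iii) Put $\epsilon=K-1$. As $L\to\infty$, $\|(\kappa+g-L)_+\|=e^{-(1/4+o(1))L^2}$. The pair (7) can thus be chosen with $\|j\|^2=(4+o(1))\ln(1/\epsilon)$.

Conversely, any admissible pair has $\operatorname{dist}(j,\mathbb Rw)\le\langle w,g'\rangle\le\epsilon$. The projection of $j$ onto $\mathbb Rw$ is bounded pointwise by $K\|j\|$. Hence $\|(\kappa+g-K\|j\|)_+\|\le\epsilon$, which gives $\|j\|^2\ge(4+o(1))\ln(1/\epsilon)$. ∎

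### 4.6. Numerical values

The following decimals are numerical evaluations, and no proof depends on them.

The left-hand side of (12) has derivative $4\kappa\Phi+3\varphi>0$, so (12) means $\kappa<\kappa_1$ for a unique $\kappa_1$. We find

$$\kappa_1\approx0.322,\qquad \alpha_G(\kappa_1)\approx1.23 .$$

At $\kappa=0$ the least ratio satisfying (11) is

$$K_*\approx11.8,$$

reached near $\beta=1$ and $t=0.2$.

## 5. Discussion

We have measured how far a Hebb rule must depart from equal strengths in order to be exact. On the complete training set the worst-case ratio is about $\sqrt{N/\ln N}$, and it is needed for tasks with two large, nearly equal connections. For random patterns, any fixed ratio above 1 already gives an extensive capacity, and a finite ratio gives the full capacity 2.

The last fact may be unexpected, since near capacity the usual representation of the maximally stable solution [2, 9] gives about half of the patterns strength zero. The explanation is that the strengths are not unique when $p>N$: any vector in the kernel of $Z^{\mathsf T}$ can be added to them. Theorem 3 shows that Gardner's curve can be reached with comparable strengths precisely on its part with $\alpha>\alpha_G(\kappa_1)$. On the rest of the curve, every bound on the ratio costs capacity.

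The strengths considered here depend on the whole training set. They solve a convex feasibility problem, and we do not claim that a local one-pass rule finds them. Biased patterns, negative stabilities and the behaviour exactly at $\alpha=\alpha_c$ are not covered.

## Appendix A. Small-ball estimates

Let $Y$ have mean zero, variance $\sigma^2$ and $\mathbb EY^4\le A\sigma^4$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sigma/(2\sqrt A)$. The Paley–Zygmund inequality for $Y_+$ then gives

$$\mathbb P\big(Y\ge\sigma/(4\sqrt A)\big)\ge1/(16A). \tag{A1}$$

One can take $A=81$ for quadratic polynomials on the uniform cube, by Bonami's lemma [21]. Direct expansion gives $A=3$ for centred linear forms in independent signs whose means have modulus at most $\frac12$.

The next lemma is a representation of Kashin type. The idea of deriving it from an uncertainty principle comes from Lyubarskii and Vershynin [22].

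**Lemma 5.** *Let $G=ZZ^{\mathsf T}/(\alpha N)$. There is $c=c(\alpha)>0$ such that, with probability tending to 1, every $d\in\mathbb R^p$ can be written as $d=Gw+d'$ with $\|w\|_\infty,\|d'\|_\infty\le\|d\|/c$.*

*Proof.* The convex set $\{Gw+d':\|w\|_\infty,\|d'\|_\infty\le1\}$ has support function $\|G\lambda\|_1+\|\lambda\|_1$. It suffices to bound this below by $c$ for all $\|\lambda\|=1$. The positive constants below depend only on $\alpha$, and we work on the event $\|G\|\le M$.

First fix a unit vector $\lambda$ supported on a set $S$ of at most $p/2$ patterns. The coordinates of $u=J(\lambda)$ are independent sums of signs, each with variance $1/(\alpha N)$. By (A1) and Hoeffding's inequality, $|u|\ge c_0$ except with exponentially small probability.

Given the patterns in $S$, the entries $(G\lambda)_\nu=\zeta^\nu\cdot u$ with $\nu\notin S$ are independent sums of signs with variance $|u|^2$. The same argument gives

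$$\mathbb P(\|G\lambda\|_1<3c_1)\le2e^{-c_2N}.$$

The unit vectors with at most $\theta p$ non-zero entries have a $(c_1/M)$-net of size at most

$$\binom p{\lceil\theta p\rceil}(1+2M/c_1)^{\lceil\theta p\rceil}.$$

This is less than $e^{c_2N/2}$ for small fixed $\theta$ and large $N$. A union bound shows that, with probability tending to 1, $\|G\lambda\|_1\ge2c_1\|\lambda\|$ for all vectors with at most $\theta p$ non-zero entries.

Now let $\|\lambda\|=1$ and $\|\lambda\|_1\le\epsilon$. At most $\sqrt\epsilon\,\alpha N$ entries exceed $\sqrt\epsilon$ in modulus, and the remaining part of $\lambda$ has norm at most $\epsilon^{3/4}$. For small fixed $\epsilon$,

$$\|G\lambda\|_1\ge2c_1(1-\epsilon^{3/4})-M\epsilon^{3/4}\ge c_1 .$$

Take $c=\min(\epsilon,c_1)$. ∎

## Appendix B. Proof of lemma 3

We use the state evolution theorem of Wang, Zhong and Fan [18, section 2.3] in the following special case. Let $X=Z/\sqrt N$ and $\mathbf u_1=(1,\dots,1)$. For Lipschitz functions $u_t,v_t$, applied to each coordinate, set

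$$\mathbf x_t=X^{\mathsf T}\mathbf u_t-\sum_{s<t}b_{ts}\mathbf v_s,\qquad \mathbf v_t=v_t(\mathbf x_1,\dots,\mathbf x_t),$$

$$\mathbf y_t=X\mathbf v_t-\sum_{s\le t}a_{ts}\mathbf u_s,\qquad \mathbf u_{t+1}=u_{t+1}(\mathbf y_1,\dots,\mathbf y_t).$$

Define centred Gaussian sequences $(x_t)$ and $(y_t)$, and the coefficients, recursively by

$$\mathbb Ex_sx_t=\alpha\,\mathbb Eu_su_t,\qquad \mathbb Ey_sy_t=\mathbb Ev_sv_t,\qquad a_{ts}=\mathbb E\,\partial_sv_t,\qquad b_{ts}=\alpha\,\mathbb E\,\partial_su_t .$$

Here $u_1=1$, and the functions are evaluated at these Gaussian variables. Suppose that the covariance matrices are non-singular. Then, for each fixed $t$, the empirical laws of the rows of $(\mathbf x_1,\dots,\mathbf x_t)$ and $(\mathbf y_1,\dots,\mathbf y_t)$ converge almost surely, in Wasserstein-2 distance, to the laws of $(x_1,\dots,x_t)$ and $(y_1,\dots,y_t)$.

Take $u_t=e_t$ and $v_t=\tau x_t$. By induction, the two covariance matrices are $\alpha I$ and $I$. Moreover $a_{ts}=\tau\delta_{ts}$, and Gaussian integration by parts gives $b_{ts}=\alpha\langle e_t,g_s\rangle$. The iteration becomes

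$$X\mathbf v_t=\mathbf y_t+\tau\mathbf u_t,\qquad \alpha^{-1}X^{\mathsf T}\mathbf u_t=\tau\mathbf v_t+\sum_{s<t}\langle e_t,g_s\rangle\mathbf v_s .$$

Define $\tilde e_t=\mathbf v_t/\sqrt N$, extended linearly, and $[f]=f(\mathbf y_1,\mathbf y_2,\dots)$. The last two identities are those of lemma 3 for $f=e_t$. The convergence statements follow from state evolution, because every $f\in H_0+\mathcal ZH_0$ is a Lipschitz function of finitely many variables. ∎
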